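# Oracle-Rate Heteroscedastic Regression With an Unknown Quadratic Variance of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise in a linear model depends on the covariates, a few quiet observations can carry most of the information. We study regression in $d$ dimensions with conditional variance $\sigma_0^2+x^\top\Sigma x$, where $\sigma_0$ and the positive semidefinite matrix $\Sigma$ are unknown. The optimal rate was known, up to logarithms, for rank-one variance and Gaussian data. In general, the variance has far more parameters than there are observations, and its likelihood is nonconvex. We combine a jointly convex variational fit with blockwise frozen scales to obtain a polynomial-time estimator. For every $(\sigma_0,\Sigma)$, every isotropic log-concave design, and every $n\gtrsim d$, it attains up to a constant factor the minimax rate for Gaussian noise of *known* variance. We give that rate in closed form. A second estimator covers arbitrary designs at the cost of one logarithm, without a running-time guarantee.

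## I. Introduction

Regression data are seldom equally reliable. If the noise variance is known, weighted least squares exploits the differences and can converge much faster than ordinary least squares. If the variance is unknown, the weights have to be learned from the same data.

We study this question for the model
$$
y=x^\top w^*+\xi,\qquad \mathbb E[\xi^2\mid x]=\sigma_0^2+x^\top\Sigma x .
$$
Such a variance arises whenever the regression coefficients fluctuate independently from one observation to the next, with covariance $\Sigma$ [4]. Baby, Das, Nagaraj, and Netrapalli [2] treated $\sigma_0=0$ and rank-one $\Sigma$, with Gaussian covariates and noise. They showed that the optimal squared error is $\operatorname{tr}\Sigma\,(1/n+d^2/n^2)$ up to logarithms. This leaves two questions: what is the rate for a general quadratic variance, and does it cost anything not to know that variance? There are two obstacles to answering them.

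The first is dimensional. The matrix $\Sigma$ has $d(d+1)/2$ entries, while $n$ may be of order $d$. Good weights also require small *relative* error where the variance nearly vanishes.

The second is computational. The Gaussian likelihood is nonconvex, and it becomes unbounded when an observation is interpolated and assigned zero variance.

We address both with a device from the work of Mandal, Murthy, and Srikant on robust Q-learning [1]. They replace the square root of a conditional second moment by a quadratic-over-linear objective. They model its scale variable as a floor plus a positive semidefinite (PSD) quadratic form, fit it jointly with a linear parameter within frozen blocks, and pass the result to a regression stage. Here the same construction reduces the likelihood to a sequence of convex programs. It also removes the dimensional obstacle, because the *inverse* scales form a class of statistical complexity $O(d)$, whatever the rank.

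### A. Contributions

There are three contributions.

**1) The optimal rate for every quadratic variance.** We prove upper and lower bounds that agree up to constants, separately for each $(\sigma_0,\Sigma)$. The lower bound applies to estimators that know the variance, and the upper bound is attained in polynomial time without knowing it. In the setting of [2], this removes all logarithmic factors. Beyond that setting, it allows every rank and spectrum, unknown log-concave designs, and noise with only four moments.

**2) Variational learning of a PSD scale from $O(d)$ observations.** We show that a floored inverse quadratic form is an average of indicators from a class of VC dimension $O(d)$. Every approximate fixed point of our frozen-scale iteration is therefore accurate, with no rank constraint and no spectral initialization.

**3) A guarantee for arbitrary designs.** With no assumption on the covariates, and with the quadratic form serving only as an upper bound on the variance, we obtain a Hellinger-type error of $O(d\log n/n)$.

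### B. Related Work

**Feasible weighted least squares:** In fixed dimension and under regularity conditions, estimated weights are asymptotically as good as the true ones [5], [6]. These results do not cover $d$ comparable to $n$, or variances with a nonintegrable inverse.

**Finite-sample theory:** Chaudhuri, Jain, and Natarajan [3] studied the rank-one model with active label queries. The closest work is [2], which alternates weighted least squares with a pseudogradient method inspired by phase retrieval. Compton and Schramm [7] treat unknown variances that follow no model, which is a different problem.

**Borrowed techniques:** Joint location–scale objectives go back to Huber [8] and appear in mean–variance regression [9] and risk minimization [10]. Linearizing a log-variance term is a standard majorization step [11], and comparison with a midpoint is standard in likelihood theory [12]. Localization to thin slabs, and design conditions like ours, come from halfspace learning [13], [14]. Depersin and Lecué [15] use Gaussian randomization to control suprema over PSD matrices. Our second estimator combines ideas from regression depth [16] and VC-based median-of-means [17].

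| Work | Variance | Design | Guarantee |
|---|---|---|---|
| Carroll [5], Robinson [6] | Nonparametric, nondegenerate | Fixed dimension | Asymptotic efficiency |
| Baby et al. [2] | Rank one | Gaussian | Optimal up to logarithms |
| **Theorems 5 and 6** | **Any PSD quadratic** | **Includes isotropic log-concave** | **Optimal up to constants for each variance** |
| **Theorem 7** | **At most a PSD quadratic** | **Arbitrary** | **Hellinger-type error $O(d\log n/n)$** |

## II. Problem Formulation and Oracle Rate

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, where $y=x^\top w^*+\xi$ and $d\ge4$. Write $\sigma^2(x)=\sigma_0^2+x^\top\Sigma x$, and let $\Pi_V$ be the orthogonal projector onto a subspace $V$.

Call a random vector $z$ *$k$-regular* with constant $b_0\in(0,1]$ if, for every subspace $V$ of dimension between $1$ and $k$, the vector $\Pi_Vz$ has a density $p_V$ on $V$ satisfying
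$$
b_0\mathbf 1\{\|u\|\le b_0\}\le p_V(u)\le b_0^{-1}e^{-b_0\|u\|}.
$$

**Assumption 1 (Design).** The vector $x$ is 4-regular and $\mathbb E xx^\top=I$.

Every centered isotropic log-concave law satisfies this with an absolute $b_0$. Its marginals are again isotropic and log-concave, and such densities obey the two bounds uniformly in each fixed dimension [18], [19].

**Assumption 2 (Noise).** Almost surely, $\mathbb E[\xi\mid x]=0$, $\mathbb E[\xi^2\mid x]=\sigma^2(x)$, and $\mathbb E[\xi^4\mid x]\le\kappa\sigma^4(x)$.

The learner knows only $b_0$ and $\kappa$. Positive constants $c,C$ depend only on these two numbers and may change between lines.

Let $\lambda_1\ge\dots\ge\lambda_d\ge 0$ be the eigenvalues of $\Sigma$, and put
$$
\alpha=\frac dn,\qquad T_j=\sigma_0^2+\sum_{i\ge j}\lambda_i,\qquad \bar T_j=T_j+\alpha^2T_1 .
$$
We assume $T_1>0$. The *oracle rate* is
$$
R_n=\frac{T_1}{n}+\frac dn\cdot\frac{\sqrt{T_1\bar T_2}}{\log\big(e\bar T_2/\bar T_3\big)}. \tag{1}
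$$

## III. A Variational Reformulation and the PSD Scale Class

The identity used in [1], with a frozen reference scale $v'>0$ inserted, reads
$$
2\sqrt{s/v'}=\inf_{v>0}\Big\{\frac sv+\frac v{v'}\Big\},\qquad s>0 .
$$
The minimizer is $\sqrt{sv'}$, so the only fixed point of the map $v'\mapsto v$ is $s$. The moment $s$ enters linearly and can be replaced by one squared residual.

### A. Scale Class and Floor

A *quadratic* is a function $q(z)=a+z^\top\Theta z$ with $a\ge0$ and $\Theta\succeq0$. Its size, and its tail relative to a unit vector $g$, are
$$
\operatorname{sz}(q)=a+\operatorname{tr}\Theta,\qquad \operatorname{tail}_g(q)=\operatorname{sz}(q)-g^\top\Theta g .
$$
A top eigenvector of $\Theta$ minimizes the tail. For a floor $\ell\in(0,1]$, define the compact convex domain
$$
\mathcal W_\ell=\{(b,v):\ \|b\|\le2,\ v=\ell+q,\ q\text{ a quadratic},\ \operatorname{sz}(q)\le3\}.
$$

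Given $m$ independent observations $(z,r)$, write $\mathbb P_m$ for the empirical mean and $\mathbb P$ for the population mean. Set
$$
h_b=(r-b^\top z)^2+\ell,\qquad J(b,v\mid v')=\mathbb P_m\Big[\frac{h_b}{v}+\frac v{v'}\Big].
$$
Adding $\ell$ to the numerator compensates exactly for the floor. The function $J$ is jointly convex in $(b,v)$, because $h_b/v$ is the squared norm of an affine function divided by a positive affine function.

The procedure **Fit**$(\ell)$ starts at $(b',v')=(0,1+\ell)$ and repeats two steps.

1. Find $(b,v)$ that minimizes $J(\cdot\mid v')$ over $\mathcal W_\ell$ to accuracy $\ell^4$.
2. If $J(b',v'\mid v')-J(b,v\mid v')\le\ell^4$, return $(b',v')$. Otherwise replace $(b',v')$ by $(b,v)$.

**Lemma 1 (Termination).** *Fit$(\ell)$ solves at most $1+\ell^{-4}(\mathbb P_mr^2+2+\log(1/\ell))$ convex programs. Its output satisfies*
$$
J(\hat b,\hat v\mid\hat v)\le\min_{\mathcal W_\ell}J(\cdot\mid\hat v)+2\ell^4 . \tag{2}
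$$

*Proof.* Let $\mathcal L(b,v)=\mathbb P_m[h_b/v+\log v]$. Since $\log(v/v')\le v/v'-1$,
$$
\mathcal L(b,v)-\mathcal L(b',v')\le J(b,v\mid v')-J(b',v'\mid v').
$$
Each replacement therefore lowers $\mathcal L$ by more than $\ell^4$. Initially $\mathcal L\le\mathbb P_mr^2+2$, and always $\mathcal L\ge\log\ell$. The stopping rule gives (2). ∎

### B. Complexity of the Inverse Scales

We use two standard facts, with the usual measurability conventions.

- **(F1)** Suppose that membership of each fixed point in a set is decided by at most two polynomial inequalities of degree at most $D$ in the $p$ real parameters of the set. Then the class of these sets has VC dimension at most $Cp\log(2D)$ [20].
- **(F2)** For a class of sets of VC dimension $V$, we have $\mathbb E\sup|\mathbb P_m-\mathbb P|\le C\sqrt{V/m}$. With probability at least $1-\zeta$, the supremum is at most $C\sqrt{(V+\log(1/\zeta))/m}$ [21].

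**Lemma 2 (Uniform deviations).** *Let $h_b\ge0$ be functions of an observation, indexed by $b$ in a subset of $\mathbb R^d$ and polynomial of degree at most two in $b$. Let $h\ge0$ be a fixed function. Assume $\mathbb Ph_b^2\le C$ and $\mathbb Ph^2\le C$. With $v$ ranging over all functions $\ell+q$, $q$ a quadratic,*
$$
\mathbb E\sup_{b,v}\Big[(\mathbb P-\mathbb P_m)\frac{h_b}v\Big]_++\mathbb E\sup_v\Big[(\mathbb P_m-\mathbb P)\frac hv\Big]_+\le\frac C\ell\Big(\frac dm\Big)^{1/4}.
$$

*Proof.* Let $g,g'\sim N(0,\Theta)$ and $\Gamma\sim\chi^2_2$ be independent. For every fixed $z$,
$$
\frac1{1+z^\top\Theta z}=\mathbb E\,e^{-[(g^\top z)^2+(g'^\top z)^2]/2}=\Pr\big\{(g^\top z)^2+(g'^\top z)^2\le\Gamma\big\}. \tag{3}
$$
Apply (3) to $\Theta/(\ell+a)$. It shows that $\ell/v$ is a factor at most one times an average of indicators of sets
$$
E=\{z:(g^\top z)^2+(g'^\top z)^2\le t'\}.
$$
It therefore suffices to treat $\mathbf 1_E$ in place of $\ell/v$.

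By (F1), the sets $E\cap\{h_b>t\}$ and $E\cap\{h>t\}$ form classes of VC dimension at most $Cd$. Let $D_m$ be their largest empirical deviation. Integrating over $t\in[0,B]$ and using $(h-B)_+\le h^2/B$ gives
$$
(\mathbb P-\mathbb P_m)(h_b\mathbf 1_E)\le BD_m+\frac{\mathbb Ph_b^2}B,\qquad
(\mathbb P_m-\mathbb P)(h\mathbf 1_E)\le BD_m+\frac{\mathbb P_mh^2}B .
$$
Take $B=(m/d)^{1/4}$ and apply (F2). ∎

### C. Quadratics on Slabs

For a unit vector $f$ and $\delta\in(0,1]$, let $S_{f,\delta}=I-(1-\delta)ff^\top$. Then
$$
\operatorname{sz}(q\circ S_{f,\delta})=\delta^2f^\top\Theta f+\operatorname{tail}_f(q). \tag{4}
$$

**Lemma 3 (Regularity).**

*(a) Let $z$ be 1-regular. Then $\mathbb E|u^\top z|\ge c\|u\|$ for every $u$. Every quadratic $q$ satisfies*
$$
c\operatorname{sz}(q)\le\mathbb Eq\le(\mathbb Eq^4)^{1/4}\le C\operatorname{sz}(q),\qquad \Pr\{q\ge c\operatorname{sz}(q)\}\ge c .
$$

*(b) Let $z$ be $k$-regular, with $2\le k\le4$. Then $c\delta\le\Pr\{|f^\top z|\le\delta\}\le C\delta$. Conditionally on this event, $S_{f,\delta}^{-1}z$ is $(k-1)$-regular, with a constant independent of $f$ and $\delta$.*

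*Proof.* (a) For unit $u$, the density bounds give $\mathbb E|u^\top z|\ge c$ and $\mathbb E(u^\top z)^8\le C$. Diagonalize $\Theta$, then apply the Minkowski and Paley–Zygmund inequalities.

(b) The probability bound follows from the one-dimensional density bounds. Given a subspace $U$ of dimension at most $k-1$, let $V=U+\operatorname{span}f$. The matrix $S=S_{f,\delta}$ commutes with $\Pi_V$, so $\Pi_VS^{-1}z$ has conditional density
$$
\frac{\delta\,p_V(Su)\,\mathbf 1\{|f^\top u|\le1\}}{\Pr\{|f^\top z|\le\delta\}} .
$$
When $|f^\top u|\le1$, we have $\|u\|-1\le\|Su\|\le\|u\|$. Both density bounds thus hold on $V$ with a new constant. They persist after integrating out at most one coordinate. ∎

The next lemma converts relative accuracy of a scale into geometric information.

**Lemma 4 (One-sided tail comparison).** *Let $z$ be 2-regular, and let $q,q'$ be quadratics of size at most 4. If $\Pr\{q'>2q\}\le p$ for some $p>0$, then every unit vector $g$ satisfies*
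$$
\operatorname{tail}_g(q')\le C\big(\operatorname{tail}_g(q)+p^2\big).
$$

*Proof.* Put $\gamma=C_1p$ with $C_1$ large. If $\gamma>1$, the claim follows from the size bound. Otherwise, condition on $|g^\top z|\le\gamma$.

By Lemma 3 and (4), $q'\ge c\operatorname{tail}_g(q')$ with conditional probability at least some constant $c_1$. By Markov's inequality, $q\le C(\gamma^2+\operatorname{tail}_g(q))$ except with conditional probability $c_1/3$. The event $q'>2q$ has conditional probability at most $Cp/\gamma\le c_1/3$. Hence some point satisfies
$$
c\operatorname{tail}_g(q')\le q'\le2q\le 2C\big(\gamma^2+\operatorname{tail}_g(q)\big). \qquad∎
$$

## IV. Two-Stage Frozen-Scale Algorithm

Stage 1 looks for the region of low noise. Each block freezes a slab, rescales it to unit width, and runs Fit on fresh observations. It halves the slab as long as the fitted scale is close to rank one. Stage 2 freezes the last scale and performs a weighted regression.

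**Algorithm 1.** The inputs are a small constant $c_0$ and a large constant $K$, with $n\ge Kd$. Split the sample into quarters $\mathcal D_0,\dots,\mathcal D_3$. Let $\delta_t=2^{-t}$, choose $L\ge0$ with $K\alpha\le\delta_L<2K\alpha$, and put
$$
n_t=\Big\lfloor\frac n{16}2^{-(L-t)/2}\Big\rfloor,\qquad \ell_t=\big(K2^{(L-t)/2}\big)^{-1/24}.
$$
These choices give $\sum_{t\le L}n_t\le n/4$.

*Initialization.* Compute the least-squares estimate $w_0$ on half of $\mathcal D_0$. Let $\hat T$ be twice its mean squared residual on the other half. Divide $w_0$ and all responses by $\hat T^{1/2}$. Choose any unit vector $f_0$.

*Stage 1: variational scale estimation.* For $t=0,\dots,L$:

1. Read $n_t$ new observations from $\mathcal D_1$ and keep those with $|f_t^\top x|\le\delta_t$.
2. With $S_t=S_{f_t,\delta_t}$, form $z=S_t^{-1}x$ and $r=(y-w_t^\top x)/\delta_t$.
3. Compute $(\hat b_t,\hat v_t)$ by Fit$(\ell_t)$. Let $g_t$ be a top unit eigenvector of the matrix in $\hat v_t$.
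4. If $t=L$ or $\operatorname{tail}_{g_t}(\hat v_t)>c_0$, go to Stage 2.
5. Set $f_{t+1}=S_t^{-1}g_t/\|S_t^{-1}g_t\|$ and $w_{t+1}=w_t+\delta_tS_t^{-1}\hat b_t$.

*Stage 2: weighted regression.* Let $t$ be the last block.

6. Keep the observations in $\mathcal D_2$ with $|f_t^\top x_i|\le\delta_t$, and give them weights $\omega_i=1/\hat v_t(S_t^{-1}x_i)$. Compute the weighted least-squares estimate $\tilde w$.
7. Let $W$ be the span of eigenvectors for the three smallest eigenvalues of $\hat M=\sum_i\omega_ix_ix_i^\top$.
8. Set $\hat w=\tilde w+\Pi_W|\mathcal D_3|^{-1}\sum_{\mathcal D_3}x_i(y_i-\tilde w^\top x_i)$. Return $\hat w$ in the original units.

## V. Main Results

**Theorem 5 (Finite-sample error bound).** *There are constants $c_0,K,C$, depending only on $b_0$ and $\kappa$, for which the following holds. Under Assumptions 1 and 2, let $n\ge Kd$. With probability at least $0.99$, Algorithm 1 solves at most $C(n/d)^{1/4}$ convex programs and returns an estimate with*
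$$
\|\hat w-w^*\|^2\le CR_n .
$$

**Theorem 6 (Lower bound with known variance).** *Fix a design satisfying Assumption 1, a pair $(\sigma_0,\Sigma)$, and $n\ge d$. Let $\xi\mid x\sim N(0,\sigma^2(x))$. Every estimator, including one that knows the design law and the variance, satisfies*
$$
\sup_{w^*\in\mathbb R^d}\Pr\{\|\hat w-w^*\|^2\ge cR_n\}\ge0.9 .
$$

**Theorem 7 (Arbitrary designs).** *Let $x$ have any distribution. Suppose that, for some unknown $(\sigma_0,\Sigma)$,*
$$
\mathbb E[\xi\mid x]=0,\qquad\mathbb E[\xi^2\mid x]\le\sigma^2(x),\qquad\mathbb E[\xi^4\mid x]\le\kappa\,\mathbb E[\xi^2\mid x]^2 .
$$
*For $n\ge2$ and $\zeta\in(0,1)$, there is an estimator, depending only on $\kappa$ and $\zeta$, such that with probability at least $1-\zeta$*
$$
\mathbb E_x\frac{(x^\top(\hat w-w^*))^2}{(x^\top(\hat w-w^*))^2+\sigma^2(x)}\le C\,\frac{d\log n+\log(1/\zeta)}n . \tag{5}
$$
*Here $0/0=0$, and $C$ depends only on $\kappa$.*

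### A. Interpreting the Rates

With $T_1\asymp1$, formula (1) contains the following regimes.

| Variance | Order of the optimal squared error |
|---|---|
| Rank one, $\sigma_0=0$ | $1/n+(d/n)^2$ |
| Rank one plus a constant $\sigma_0^2$ | $1/n+(d/n)^2+\sigma_0d/n$ |
| Rank two, $\lambda_1\asymp\lambda_2$, $\sigma_0=0$ | $1/n+d/(n\log(n/d))$ |
| $T_3\asymp T_1$ | $d/n$ |

Thus, as $d$ and $n/d$ grow, weighting improves on the order $T_1d/n$ exactly when $T_3/T_1\to0$.

The left side of (5) is equivalent, up to absolute constants, to the squared Hellinger distance between the Gaussian-noise models with coefficients $\hat w$ and $w^*$ and variance $\sigma^2$. Theorem 6 with $\Sigma=0$ shows that order $d/n$ is unavoidable in this loss. The $d(d+1)/2$ variance parameters therefore cost at most a logarithm in the worst case.

## VI. Finite-Sample Analysis

The proof of Theorem 5 follows the structure of the algorithm. Proposition 8 analyzes one call to Fit, Proposition 9 carries an invariant across blocks, and Proposition 10 analyzes the weighted regression. Theorems 6 and 7 are proved afterwards.

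We choose $c_0$ first and $K$ second. Constants in failure probabilities, and in the induction of Proposition 9, depend on neither.

We begin with the initialization. Apply Lemma 2 with $\ell=1$, $v=1$, and the functions $(u^\top x)^2$, $\|u\|=1$. Except with probability $C\alpha^{1/4}$, the empirical second-moment matrix is at least $I/2$. On that event,
$$
\|w_0-w^*\|^2\le4\|\mathbb P_m\xi x\|^2 .
$$
The right side has mean at most $C\alpha T_1$ by Lemma 3(a), so $\|w_0-w^*\|^2\le T_1$ except with further probability $C\alpha$.

The held-out mean squared residual then has mean in $[T_1,2T_1]$ and variance at most $CT_1^2/n$. By Chebyshev's inequality, $\hat T\in[T_1,5T_1]$ except with probability $C/n$. In the rescaled units, which we use through Section VI-C,
$$
1/5\le T_1\le1,\qquad\|w_0-w^*\|\le1, \tag{6}
$$
except with total probability $CK^{-1/4}$.

### A. Stage 1: From a Fixed Point to Relative Accuracy

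Condition on the data used before block $t$, and on which observations of that block are kept. The kept observations are independent and identically distributed. By Lemma 3(b), $z$ is 3-regular. The local response $r$ has conditional mean $\beta_t^\top z$ and conditional variance $q_t^*(z)$, where
$$
\beta_t=\frac{S_t(w^*-w_t)}{\delta_t},\qquad q_t^*(z)=\frac{\sigma_0^2}{\delta_t^2}+z^\top A_tz,\qquad A_t=\frac{S_t\Sigma S_t}{\delta_t^2}.
$$
The fourth-moment bound of Assumption 2 is preserved. The invariant we maintain is
$$
\operatorname{sz}(q_t^*)+\|\beta_t\|^2=f_t^\top\Sigma f_t+\frac{\operatorname{tail}_{f_t}(\sigma^2)}{\delta_t^2}+\|\beta_t\|^2\le3 . \tag{7}
$$
It holds for $t=0$ by (6). Since $\Sigma^{1/2}S_t^2\Sigma^{1/2}\preceq\Sigma$, we also have
$$
\lambda_j(A_t)\le\lambda_j/\delta_t^2\quad\text{for all }j. \tag{8}
$$

**Proposition 8 (One-block error).** *Suppose that (7) holds, and let $s=\ell_t+q_t^*$. Except with probability $C\ell_t$, block $t$ solves at most $C\ell_t^{-5}$ programs and*
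$$
\Pr\nolimits_z\{s/\hat v_t\notin[1/2,2]\}+\|\hat b_t-\beta_t\|^2\le C\ell_t^4 . \tag{9}
$$

*Proof.* Drop the index $t$. The number $m$ of kept observations is binomial, with mean at least $cn_t\delta_t\ge cd\ell^{-24}$. By Chebyshev's inequality, $m\ge cd\ell^{-24}$ except with probability $C\ell$. Markov's inequality gives $\mathbb P_mr^2\le1/\ell$ except with probability $C\ell$. Lemma 1 then bounds the number of programs.

Let $\bar v=(\hat v+s)/2$. By (7), $(\beta,\bar v)\in\mathcal W_\ell$. Using this comparator in (2) gives $\mathbb P_mZ\le2\ell^4$, where
$$
Z=\frac{h_{\hat b}}{\hat v}-\frac{h_\beta}{\bar v}-\frac{s}{2\hat v}+\frac12 .
$$
The functions $h_b$ with $\|b\|\le2$, and the function $s$, have second moments at most $C$ by Lemma 3(a) and Assumption 2. Both $h_\beta$ and $s$ are fixed. Lemma 2 therefore bounds $(\mathbb P-\mathbb P_m)Z$ by a nonnegative variable of mean at most
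$$
C\ell^{-1}(d/m)^{1/4}\le C\ell^5 .
$$
Hence $\mathbb PZ\le3\ell^4$ except with probability $C\ell$.

Write $\rho=s/\hat v$ and $e=(\hat b-\beta)^\top z$. For a fresh observation, $\mathbb E[h_\beta\mid z]=s$ and $\mathbb E[h_{\hat b}\mid z]=s+e^2$. Thus
$$
\mathbb E[Z\mid z]=\frac{e^2}{\hat v}+\frac{1+\rho}2-\frac{2\rho}{1+\rho}=\frac{e^2}{\hat v}+\frac{(\rho-1)^2}{2(1+\rho)} .
$$
The last term is at least $1/12$ when $\rho\notin[1/2,2]$. Finally, Cauchy–Schwarz and Lemma 3(a) give
$$
\mathbb P(e^2/\hat v)\ge\frac{(\mathbb P|e|)^2}{\mathbb P\hat v}\ge c\|\hat b-\beta\|^2 . \qquad∎
$$

### B. Across-Block Contraction

**Proposition 9 (Slab recursion).** *Choose $c_0$ sufficiently small and then $K$ sufficiently large. Suppose that (6) holds, and that (7) and (9) hold in block $t$. If Stage 1 continues, then (7) holds in block $t+1$. If it stops, then $c\bar T_2\le\delta_t^2\le C\bar T_2$.*

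*Proof.* Drop the index $t$, and use primes for block $t+1$. Recall that $\ell\le K^{-1/24}$.

Suppose first that Stage 1 continues. Lemma 4 and (9) give
$$
\operatorname{tail}_g(q^*)\le\operatorname{tail}_g(s)\le C(c_0+\ell)\le\varepsilon:=1/480 .
$$
We claim that
$$
\|Sh\|^2\ge\|h\|^2/120\qquad\text{for all }h\perp g . \tag{10}
$$
This is immediate if $\delta^2\ge1/30$. Otherwise, (6) and (7) imply
$$
f^\top Af=f^\top\Sigma f=T_1-\operatorname{tail}_f(\sigma^2)\ge\tfrac15-3\delta^2\ge\tfrac1{10}.
$$
Decomposing $f$ along $g$ and $g^\perp$ gives $f^\top Af\le6(f^\top g)^2+2\varepsilon$. Hence $(f^\top g)^2\ge1/120$. For $h\perp g$,
$$
\|Sh\|^2\ge\|h\|^2-(f^\top h)^2\ge(f^\top g)^2\|h\|^2,
$$
which proves (10).

Let $\Pi'=I-f'f'^\top$ and $N=S^{-1}\Pi'$. The range of $N$ lies in $g^\perp$, because $f'$ is parallel to $S^{-1}g$. By (10), $NN^\top\preceq120\,\Pi_{g^\perp}$. Since $\Sigma=\delta^2S^{-1}AS^{-1}$,
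$$
\operatorname{tail}_{f'}(\sigma^2)=\sigma_0^2+\delta^2\operatorname{tr}(N^\top AN)\le120\,\delta^2\operatorname{tail}_g(q^*)\le(\delta/2)^2 .
$$
The new regression error is $\Delta=w^*-w'=\delta S^{-1}(\beta-\hat b)$. It satisfies $\|\Delta\|\le\|\beta-\hat b\|$ and $\Pi'\Delta=\delta N^\top(\beta-\hat b)$. Therefore
$$
\|\beta'\|^2=(f'^\top\Delta)^2+\frac{4\|\Pi'\Delta\|^2}{\delta^2}\le481\|\beta-\hat b\|^2\le1 .
$$
Also $f'^\top\Sigma f'\le T_1\le1$, so (7) holds in block $t+1$.

Now suppose that Stage 1 stops. By (7), $3\delta^2\ge\operatorname{tail}_f(\sigma^2)\ge T_2$. Together with $\delta\ge\alpha$, this gives the lower bound on $\delta^2$.

If $t=L$, the upper bound follows from $\delta<2K\alpha$. Otherwise, let $g^*$ be a top eigenvector of $A$. Lemma 4, (8), and (9) give
$$
c_0<\operatorname{tail}_g(\hat v)\le\operatorname{tail}_{g^*}(\hat v)\le C\big(T_2/\delta^2+\ell\big).
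$$
For large $K$ we have $C\ell\le c_0/2$, and hence $\delta^2\le2CT_2/c_0$. ∎

### C. Stage 2: Weighted Regression and Proof of Theorem 5

**Proposition 10 (Regression error).** *Suppose that (7) and (9) hold in the last block, and drop its index. Put $\tau=\ell+T_3/\delta^2$. Except with probability $0.003+C\ell$,*
$$
\|\Pi_{W^\perp}(\tilde w-w^*)\|^2\le\frac{C\alpha\delta}{\log(e+1/\tau)},\qquad\|\tilde w-w^*\|^2\le C .
$$

*Proof.* Under the local law of $z$, define
$$
H=\mathbb E[zz^\top/\hat v],\qquad G=\mathbb E[q^*zz^\top/\hat v^2].
$$
The last display in the proof of Proposition 8 also shows that $H\succeq cI$. For a unit vector $u$, split the expectation according to whether $s\le2\hat v$. Hölder's inequality, Lemma 3(a), and (9) give
$$
u^\top Gu\le2u^\top Hu+C\ell^{-2}\Pr\{s>2\hat v\}^{1/2}\le2u^\top Hu+C .
$$
Hence $G\preceq CH$.

Next we show that $H$ is large in all but two directions. Let $F$ be the span of two top eigenvectors of $A$, and let $u\perp F$ be a unit vector. For a sufficiently small constant $c_1$, set
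$$
\varphi(\eta)=\frac{\mathbf 1\{\|\eta\|\le c_1\}}{\|\eta\|^2+\tau},\qquad\mathcal I=\int_F\varphi(\eta)\,d\eta=\pi\log(1+c_1^2/\tau).
$$
The lower density bound on $F+\operatorname{span}u$ gives $\mathbb E[|u^\top z|\,\varphi(\Pi_Fz)]\ge c\mathcal I$.

Expand $s$ in the eigenvectors of $A$. Apply the upper density bound on $F$, and on the span of $F$ with each remaining eigenvector. By (7) and (8),
$$
\mathbb E[\varphi(\Pi_Fz)^2s]\le C\int_F\varphi(\eta)^2(\|\eta\|^2+\tau)\,d\eta=C\mathcal I .
$$
Cauchy–Schwarz now gives $\mathbb E[(u^\top z)^2/s]\ge c\mathcal I$. Removing the event $\hat v>2s$ and using (9), we get $u^\top Hu\ge c\mathcal I-C\ell$. Combined with $H\succeq cI$, this yields
$$
u^\top Hu\ge c\log(e+1/\tau)\qquad\text{for unit }u\perp F . \tag{11}
$$

We turn to the sample. Except with probability $C\ell$, the number of kept observations in $\mathcal D_2$ satisfies $m\ge cn\delta\ge cd\ell^{-24}$. Condition on which observations are kept, and put
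$$
\hat H=\sum_i\omega_iz_iz_i^\top,\qquad\gamma=\sum_i\omega_iz_i\xi_i/\delta .
$$
Apply Lemma 2 to the functions $(u^\top z)^2$ with $\|u\|=1$. Since $H\succeq cI$, it gives $\hat H\succeq mH/2$ except with probability $C\ell$. Also,
$$
\mathbb E\,\gamma^\top(mH)^{-1}\gamma=\operatorname{tr}(H^{-1}G)\le Cd .
$$
Thus $\gamma^\top\hat H^{-1}\gamma\le Cd$ except with further probability $0.003$.

We have $\hat M=S\hat HS$ and $\Delta:=\tilde w-w^*=\delta S^{-1}\hat H^{-1}\gamma$. It follows that
$$
\Delta^\top\hat M\Delta\le C\delta^2d,\qquad\|\Delta\|^2\le\|\hat H^{-1}\gamma\|^2\le Cd/m\le C .
$$
On the orthogonal complement of $F+\operatorname{span}f$, the matrix $S$ is the identity and (11) applies. By the Courant–Fischer theorem, the fourth smallest eigenvalue of $\hat M$ is at least $cn\delta\log(e+1/\tau)$. Dividing $C\delta^2d$ by this quantity proves the first bound. ∎

*Proof of Theorem 5.* Since $\sum_t\ell_t\le CK^{-1/24}$, Propositions 8 and 9 apply to every executed block except with probability $CK^{-1/24}$. Since $\ell_0^{-24}\le n/d$, the number of programs is at most $C\sum_t\ell_t^{-5}\le C(n/d)^{1/4}$.

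In the last block, $\delta^2\asymp\bar T_2$ and $\ell\le(\delta_L/\delta)^{1/48}$. Also $\delta_L^2\le C\bar T_3$. Hence $\tau\le C(\bar T_3/\bar T_2)^{1/96}$, and Proposition 10 gives
$$
\|\Pi_{W^\perp}(\tilde w-w^*)\|^2\le\frac{C\alpha\sqrt{\bar T_2}}{\log(e\bar T_2/\bar T_3)} .
$$

By isotropy, $\mathbb P[x(y-\tilde w^\top x)]=w^*-\tilde w$. With $\mathbb P_m$ now denoting the mean over $\mathcal D_3$,
$$
\hat w-w^*=\Pi_{W^\perp}(\tilde w-w^*)+\Pi_W(\mathbb P_m-\mathbb P)[x(y-\tilde w^\top x)] .
$$
The subspace $W$ has dimension three, and $(W,\tilde w)$ is independent of $\mathcal D_3$. The second term therefore has conditional mean square at most
$$
C(T_1+\|\tilde w-w^*\|^2)/n\le C/n .
$$
Apply Markov's inequality at level $0.003$, take $K$ large, and return to the original units. ∎

### D. Proof of Theorem 6

We first bound an inverse moment. Fix $\tau>0$, and put $a=\sigma_0^2+\tau^2$ and $U_j=T_j+\tau^2$. We claim that, for every unit vector $u$,
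$$
\mathbb E\frac{1+(u^\top x)^2}{\tau^2+\sigma^2(x)}\le\mathcal J:=\frac{C\log(eU_2/U_3)}{\sqrt{U_1U_2}} . \tag{12}
$$

By (3), $a/(a+x^\top\Sigma x)$ is an average of functions $e^{-x^\top Bx/2}$ with $B\succeq0$ of rank at most two. Apply the upper density bound on a three-dimensional subspace containing $u$ and the range of $B$. With $g\sim N(0,I)$, this gives
$$
\mathbb E\big[(1+(u^\top x)^2)e^{-x^\top Bx/2}\big]\le C\det(I+B)^{-1/2}=C\,\mathbb Ee^{-g^\top Bg/2}.
$$
The left side of (12) is therefore at most
$$
C\,\mathbb E\frac1{a+g^\top\Sigma g}=C\int_0^\infty\Big[e^{2ta}\prod_j(1+2t\lambda_j)\Big]^{-1/2}dt .
$$

Use $e^{2ta}\ge(1+2ta/3)^3$, which amounts to appending three eigenvalues $a/3$. For $j\le3$, deleting any $j-1$ entries of the enlarged list leaves a sum of at least $U_j/3$. Its $k$th elementary symmetric polynomial is thus at least $U_1\cdots U_k/(3^kk!)$ for $k\le3$. Hence the bracket is at least
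$$
c\max\{U_1t,\ U_1U_2t^2,\ U_1U_2U_3t^3\}.
$$
Splitting the integral at $1/U_2$ and $1/U_3$ proves (12).

Since $U_3\ge\tau^2$ and $\log(et)/\sqrt t$ is bounded for $t\ge1$, inequality (12) also gives
$$
\Pr\{\sigma^2(x)\le\tau^2\}\le2\tau^2\mathcal J\le C\tau/\sqrt{T_1}. \tag{13}
$$

Choose $\tau=c\alpha\sqrt{T_1}$ so that the bound in (13) is at most $\alpha/100$. Then $U_j\asymp\bar T_j$, and $\bar T_1\asymp T_1$. Let $M=\sum_ix_ix_i^\top/\sigma^2(x_i)$. It is almost surely finite and invertible, because the design gives no mass to hyperplanes.

By Markov's inequality, the following two statements hold together with probability at least $0.96$:

- At most $d/2$ observations have $\sigma(x_i)\le\tau$.
- The other observations satisfy $\sum_i\|x_i\|^2/\sigma^2(x_i)\le Cnd\mathcal J$.

Take orthonormal vectors $u_1,\dots,u_k$, with $k\ge d/2$, that are orthogonal to the covariates in the first group. Then
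$$
\operatorname{tr}M^{-1}\ge\sum_{j\le k}\frac1{u_j^\top Mu_j}\ge\frac{k^2}{Cnd\mathcal J}\ge\frac{c\alpha}{\mathcal J}.
$$
Up to a constant, this is the second term of (1).

If $\lambda_1<T_1/4$, then $T_3\ge T_1/2$, and that term dominates $T_1/n$ up to a constant. Otherwise, a top eigenvector $f$ of $\Sigma$ satisfies $f^\top Mf\le n/\lambda_1$, so $\operatorname{tr}M^{-1}\ge T_1/(4n)$. In both cases $\operatorname{tr}M^{-1}\ge cR_n$.

Finally, give $w^*$ the prior $N(0,R^2I)$. The posterior is Gaussian with covariance $(M+R^{-2}I)^{-1}$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [22]. Letting $R\to\infty$, we obtain
$$
\sup_{w^*}\Pr\{\|\hat w-w^*\|^2\ge t\}\ge\Pr\{g^\top M^{-1}g>t\},
$$
where $g\sim N(0,I)$ is independent of $M$. Apply (13) to the Gaussian design and the matrix $M^{-1}$. It gives $g^\top M^{-1}g>c\operatorname{tr}M^{-1}$ with conditional probability at least $0.95$. Since $0.96\cdot0.95>0.9$, the theorem follows. ∎

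### E. Proof of Theorem 7

Split the data into $k=\lceil C(d\log n+\log(1/\zeta))\rceil$ blocks of size $B=\lfloor n/k\rfloor$. We may assume $k\le n$, since the left side of (5) is at most one. Consider the tests
$$
\psi(x)=\frac{u^\top x}{(u^\top x)^2+a+\frac15\sum_{j=1}^5(g_j^\top x)^2},\qquad a>0,\quad u,g_1,\dots,g_5\in\mathbb R^d .
$$
A block *passes* $(w,\psi)$ if $\sum_i\psi(x_i)(y_i-w^\top x_i)\le0$, where the sum runs over the block. Put $\kappa'=\max\{\kappa,3\}$ and $p=1/(4\kappa')$. The estimator returns any $w$ such that, for every test $\psi$, at least $pk/2$ blocks pass. It returns zero if there is no such $w$.

After clearing denominators, passing is one polynomial inequality of degree at most $2B$ in $7d+1$ parameters. By (F1) and (F2), with probability at least $1-\zeta$, every passing frequency differs from its probability by less than $p/4$. We work on this event.

*The true parameter is eligible.* Condition on the covariates of a block. The sum $X=\sum_i\psi(x_i)\xi_i$ is centered and satisfies $\mathbb EX^4\le\kappa'(\mathbb EX^2)^2$. If $\mathbb EX^2=0$, the block passes. Otherwise, Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/\kappa'$, and so
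$$
\Pr\{X\le0\}\ge\frac{(\mathbb EX_-)^2}{\mathbb EX^2}=\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge p .
$$

*Distant parameters are not eligible.* We may assume $\sigma_0>0$. Indeed, the general case follows by increasing $\sigma_0$ slightly and using monotone convergence, since the estimator does not depend on $\sigma_0$.

Fix $w$. Put $u=w^*-w$, $e=u^\top x$, and $h=\mathbb E[e^2/(e^2+\sigma^2)]$, and suppose $h>0$. Take $a=\sigma_0^2$ and draw the $g_j$ independently from $N(0,\Sigma)$. For fixed $x$, the denominator of $\psi$ is $e^2+\sigma_0^2+\chi\,x^\top\Sigma x$, where $5\chi\sim\chi_5^2$. We have $\mathbb E\chi=1$ and $\mathbb E\chi^{-2}=25/3$. Jensen's inequality gives the first of the bounds
$$
\mathbb E_g\mathbb E_x[\psi e]\ge h,\qquad\mathbb E_g\mathbb E_x[\psi^2(e^2+\sigma^2)]\le h\,\mathbb E\max\{1,\chi^{-2}\}\le10h .
$$
Write $\mu=\mathbb E_x[\psi e]$ and $V=\mathbb E_x[\psi^2(e^2+\sigma^2)]$. By averaging, some choice of the $g_j$ satisfies $\mu\ge h/2+V/20$. For this test, $V/\mu^2\le40/h$.

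The variable $\psi(x)(y-w^\top x)=\psi(x)(e+\xi)$ has mean $\mu$ and second moment at most $V$. By Chebyshev's inequality, a block passes with probability at most $40/(Bh)$. If $h\ge160/(pB)$, the passing frequency is below $p/2$, and $w$ is not eligible. Every eligible $w$ therefore has $h\le Ck/n$. ∎

## VII. Implementation

Each program in Fit has $O(d^2)$ parameters, one $d\times d$ semidefinite constraint, and at most $n$ quadratic-over-linear terms. Its domain is bounded. The floor and the required accuracy are both at least inverse polynomial in $n$, so standard convex optimization solves it in polynomially many arithmetic operations. The remaining steps are least-squares solves and eigendecompositions. The algorithm never needs the rank of $\Sigma$ or the regime of (1) that applies.

## VIII. Limitations

Theorem 5 requires an exactly quadratic conditional variance and an isotropic regular design. It is stated at a fixed confidence level, and its constants are large. We have not evaluated the algorithm numerically. Theorem 7 drops the design assumption and needs only a variance upper bound, but it loses a logarithm and uses a different loss. We do not know whether its guarantee is attainable in polynomial time.

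## IX. Conclusion

We determined the optimal rate for linear regression under every PSD quadratic variance function and showed that, for regular designs, not knowing the variance costs only a constant factor. The floored variational objective of [1] makes each fitting step convex. Its inverse scales have complexity linear in the dimension, which allows an arbitrary-rank variance to be exploited from $O(d)$ observations. Repeating the fit on frozen, shrinking slabs locates the observations on which the oracle rate depends.
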